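# Tight Width and Rank Minimisation of Quantified Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *quantified conjunctive query* (QCQ) is built from relational atoms, without equality, by conjunction and both quantifiers. Chen, Mogavero and Thompson proved that standard rewriting rules bring every self-join-free QCQ sentence to the least width of any equivalent first-order sentence. They conjectured that this extends to all QCQs after passing to a suitable core. We prove the conjecture in a stronger form. Suppose that a QCQ, possibly with self-joins and free variables, is equivalent on finite structures to a formula of width $k$ and quantifier rank $q$, which may even use counting quantifiers and infinitary connectives. Then deleting redundant atoms and applying the rules yields a QCQ that meets both bounds. It follows that deciding whether a QCQ has logical width at most $k$ is NP-complete. We also determine the achievable widths and ranks of every Boolean combination of QCQs.

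## 1 Introduction

**Background.** The *width* of a formula is the largest number of variables free in any one subformula. It governs the exponent in the running time of bottom-up evaluation. One would therefore like to compute the *logical width* $\mathsf{logwidth}(\varphi)$, the least width of a first-order formula equivalent to $\varphi$ on finite structures. No algorithm does this for all positive formulae [BC14].

For conjunctive queries (CQs), Bova and Chen [BC19] showed that the logical width of a sentence is one more than the treewidth of its core, and their analysis extends to existential-positive queries. Rossman's equi-rank theorem [Ros25] controls quantifier rank as well as width, for sentences preserved under homomorphisms.

**Quantified Conjunctive Queries.** Universal quantifiers destroy preservation under homomorphisms, so these results do not apply to QCQs. Chen and Mengel [CM26] gave an algorithm that minimises width within the class $[\varphi]_{\mathbb A}$ of formulae reachable from $\varphi$ by a set $\mathbb A$ of standard rewriting rules. Chen, Mogavero and Thompson [CMT26] then proved that this minimum equals $\mathsf{logwidth}(\varphi)$ whenever $\varphi$ is a QCQ sentence that is *self-join-free*, meaning that no relation symbol occurs twice.

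They conjectured that self-joins can be handled by first passing to a core, a notion that they left to be defined. They also left open the case of free variables, and the complexity of logical width for general QCQs.

**Cores.** The simplest candidate definition works. Call a QCQ a *core* if no atom can be deleted from it without changing its meaning. For instance, for $m\ge2$, the sentence
$$\varphi_m=\forall y_1\cdots\forall y_m\,\exists x\bigwedge_{i=1}^m E(y_i,x)$$
is a core. It fails in the loopless complete graph on $m$ vertices, and it holds there once any atom is deleted. Our main theorem shows that its logical width equals that of its self-join-free version, which is $m+1$ [CMT26]. On the other hand, $\varphi_m\wedge\exists x\forall y\,E(y,x)$ has its last conjunct as a core, and this has width $2$.

**Contributions.** A *$(k,q)$-formula* has width at most $k$ and quantifier rank at most $q$. The value $q=\infty$ places no restriction on the rank. A *counting formula* may use infinite conjunctions, infinite disjunctions and the quantifiers $\exists^{\ge n}$, in addition to first-order logic with equality.

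**Theorem 1.1 (Main Result).** *Let $\varphi$ be an equality-free QCQ, possibly with self-joins and free variables, and let $\psi$ be a core equivalent to $\varphi$. For $k\in\mathbb N$ and $q\in\mathbb N\cup\{\infty\}$, the following are equivalent.*

1. *The class $[\psi]_{\mathbb A}$ contains a $(k,q)$-formula.*
2. *On finite structures, $\varphi$ is equivalent to a first-order $(k,q)$-formula.*
3. *On finite structures, $\varphi$ is equivalent to a counting $(k,q)$-formula.*

*In particular, $\mathsf{logwidth}(\varphi)$ is the minimum width in $[\psi]_{\mathbb A}$.*

The width identity of [CMT26] is the equivalence of (1) and (2) for self-join-free sentences and $q=\infty$. Theorem 1.1 proves the conjecture of that paper and settles its question on free variables. The statements on rank and on counting go beyond [CMT26] even for self-join-free sentences.

We draw two consequences. First, deciding condition (2) is NP-complete (Corollary 4.4). Second, for any Boolean combination of QCQs, the achievable pairs $(k,q)$ are determined by a computable finite list of cores (Theorem 4.5). This covers every equality-free positive formula with no disjunction in the scope of a universal quantifier.

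**On the proofs and their sources.** The proof has two parts.

The first part is a lower bound for self-join-free QCQs. The argument of [CMT26] isolates a single region of the query. Quantifier rank accumulates over nested regions, so we treat the whole query at once. We recursively make an odd number of copies of each existential region that lies below a universal quantifier, and build a parity structure on the resulting hypergraph. With an odd number of copies, a universal quantifier followed by the choice of a copy expresses a single parity condition.

Several ingredients of this part come from earlier work.

- Parity structures are due to Cai, Fürer and Immerman [CFI92]. For their connection with graph searching and width, see [ABD07, DR07, BC19, Ros25].
- Göbel, Goldberg and Roth [GGR23] copy quantified components to find the Weisfeiler–Leman dimension of counting the answers to a CQ.
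- From [CMT26] we take the use of connected regions, and the device of making an atom true when a universal variable leaves its intended domain.
- We use the monotonicity theorem of Adler and Fluck [AF24] as a black box.

The second part transfers lower bounds to cores with self-joins. For CQs, this step rests on the fact that endomorphisms of a core are permutations [Gro07, BC19], and products with a model of the query are a familiar tool (see [Che26]). We work with maps on atoms instead of variables, and take a product with one factor for each map. No homomorphism characterisation of entailment is needed.

**Organisation.** Sections 2 and 3 fix the logical and rewriting notions. Section 4 states the two parts and derives Theorem 1.1 from them. They are proved in Sections 5 and 6. The appendix contains the remaining proofs.

## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$.

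**Graphs.** A *forest cover* of a graph $G$ is a rooted forest on $V(G)$ in which the ends of every edge of $G$ are comparable. We write $u\preceq w$ if $u$ is an ancestor of $w$ or equal to it. The *depth* of the cover is the largest size of a chain. Put
$$\mathsf{bag}(w)=\{w\}\cup\{u\prec w: u\text{ has a neighbour }w'\succeq w\}.$$
The *width* of the cover is the largest size of a bag. Two facts are immediate.

- **(B1)** Every bag is a chain, and every non-empty clique lies in the bag of its deepest vertex.
- **(B2)** If $u\preceq w\preceq w'$ and $u\in\mathsf{bag}(w')$, then $u\in\mathsf{bag}(w)$.

In the *$k$-cops-and-robber game* on $G$, the cops occupy a set $S$ of at most $k$ vertices, initially empty. The robber starts at a vertex of her choice. In each round the cops announce a new set $S'$ with $|S'\setminus S|\le1$. The robber then moves along a path avoiding $S\cap S'$, and she is caught if she ends in $S'$.

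**Theorem 2.1 ([AF24]; see [AFSS25, Theorem 1.6]).** *Let $k\in\mathbb N$ and $q\in\mathbb N\cup\{\infty\}$. If a non-empty graph has no forest cover of width at most $k$ and depth at most $q$, then the robber can evade $k$ cops for $q$ rounds.*

The statement in [AFSS25] uses *$k$-pebble forest covers*. These carry labels from $[k]$ such that $u$ and $w$ have different labels whenever $u\prec w\preceq w'$ and $uw'$ is an edge. Such a labelling is injective on every bag, so the form above follows. The cases $k=0$ and $q=0$ are trivial. The case $q=\infty$ follows from the others because the game has finitely many positions.

**Structures and Logic.** Signatures are finite and relational, and structures are finite and non-empty. A *pointed structure* is a structure together with an assignment of the variables. Entailment ($\models$) and equivalence of formulae refer to pointed structures.

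We allow equivalent formulae to have different free variables. Under the convention of [CMT26], which forbids this, the logical width of $\varphi$ is the maximum of our value and $|\mathsf{free}(\varphi)|$, as one sees by adding conjuncts $z=z$.

A *QCQ* is a formula built from relational atoms using $\wedge$, $\exists$ and $\forall$. It is *standardised* if no variable is quantified twice and none is both free and bound. A standardised QCQ has an equivalent prenex form with the same atoms. In the *evaluation game* for a prenex formula, Universal and Existential choose values for their variables in order, and Existential wins if all atoms hold. The formula is false exactly when Universal has a winning strategy.

Products of pointed structures are formed coordinatewise. By induction on formulae, **a QCQ holds in a product if and only if it holds in every factor**. The empty product has one element and full relations.

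Suppose we are given an arity-preserving map from a signature $\tau^*$ to a signature $\tau$, and a pointed $\tau^*$-structure $\mathcal C$. The *merge* $\mathcal C^\flat$ has the same universe and assignment. It interprets each $R\in\tau$ as the union of the relations whose symbols map to $R$.

**Pebble Games.** We use Hella's bijective $k$-pebble game [Hel96] on two structures with universes $A$ and $B$. A position is a pair $(\sigma,\sigma')$ of assignments into $A$ and $B$, with a common domain of at most $k$ variables. A round has three steps.

1. Spoiler restricts the position to fewer than $k$ variables, and names a variable $v$ outside the remaining domain.
2. Duplicator chooses a bijection $g\colon A\to B$.
3. Spoiler chooses $d\in A$, and $v$ receives the values $d$ and $g(d)$.

Duplicator wins if $|A|=|B|$ and, in every position including the first, $\sigma$ and $\sigma'$ satisfy the same atoms and equalities.

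Let $Z$ be a set of at most $k$ variables. For pointed structures, we write $\mathcal A\equiv^Z_{k,q}\mathcal B$ if Duplicator can win the $q$-round game starting from the two assignments restricted to $Z$. A formula is *$(Z,k,q)$-invariant* if it has the same truth value in any two such pointed structures.

**Theorem 2.2 ([Hel96]).** *Every counting $(k,q)$-formula whose free variables lie in $Z$ is $(Z,k,q)$-invariant.*

This is the direction of Hella's theorem proved by induction on formulae. Each non-vacuous quantifier uses one round, and vacuous quantifiers need only $|A|=|B|$.

**Lemma 2.3.** *The relation $\equiv^Z_{k,q}$ is preserved by products and by merges.*

*Proof.* On a product, Duplicator plays the product of the bijections prescribed in the factors. This works because atoms and equalities are evaluated coordinatewise. On a merge she keeps her strategy, because each new atom is a disjunction of old ones. ∎

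## 3 Rewriting

### 3.1 Rules

The set $\mathbb A$ of [CM26, CMT26] consists of associativity and commutativity of $\wedge$, renaming of bound variables, and the following rules, where $Q\in\{\exists,\forall\}$.

| Rule | Rewriting step | Condition |
|---|---|---|
| Reordering | $Qx\,Qy\,\gamma\to Qy\,Qx\,\gamma$ | none |
| Pushdown | $\exists x(\gamma\wedge\gamma')\to(\exists x\,\gamma)\wedge\gamma'$ | $x\notin\mathsf{free}(\gamma')$ |
| Splitdown | $\forall y(\gamma\wedge\gamma')\to(\forall y\,\gamma)\wedge(\forall y\,\gamma')$ | none |
| Removal | $Qx\,\gamma\to\gamma$ | $x\notin\mathsf{free}(\gamma)$ |

The class $[\varphi]_{\mathbb A}$ is generated by applying these rules to subformulae, in either direction. Its members are equivalent to $\varphi$, and they have the same free variables and the same occurrences of relation symbols. We call $\varphi$ *$(k,q)$-rewritable* if $[\varphi]_{\mathbb A}$ contains a $(k,q)$-formula.

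### 3.2 Blocks and regions

For a set $X$ of variables, $\exists X$ and $\forall X$ denote strings of quantifiers over $X$.

**Definition 3.1.** *Blocks* and *regions* are defined by mutual induction.

- If $\zeta$ is an atom and $Y\subseteq\mathsf{free}(\zeta)$, then $\forall Y\zeta$ is a block. Here $Y$ may be empty.
- If $\zeta$ is a region and $\emptyset\ne Y\subseteq\mathsf{free}(\zeta)$, then $\forall Y\zeta$ is a block.
- Let $\beta_1,\dots,\beta_m$ be blocks, with $m\ge1$, and let $X\ne\emptyset$. Join $x\in X$ to $i\in[m]$ when $x\in\mathsf{free}(\beta_i)$. If this bipartite graph is connected, then $\exists X(\beta_1\wedge\dots\wedge\beta_m)$ is a region.

The last condition builds in the connectivity and tightness properties of [CMT26].

**Lemma 3.2.** *Every QCQ can be rewritten into a standardised conjunction of blocks and regions.*

The proof is in Appendix A.

### 3.3 Cores

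Let $\psi$ be a QCQ with at least two atom occurrences. To *delete* an occurrence, replace it by the constant true and simplify that constant away. The result is a QCQ entailed by $\psi$.

A QCQ is a *core* if no deletion produces an equivalent QCQ. Repeated deletion turns any QCQ into an equivalent core. For CQs, this is the classical minimisation of Chandra and Merlin [CM77].

Suppose that $\psi$ has atom occurrences $\alpha_1,\dots,\alpha_m$. Its *self-join-free version* $\psi^*$ is obtained by replacing the symbol of each $\alpha_i$ with a fresh symbol $R_i$. Merges are always taken along the map that sends $R_i$ back to the symbol of $\alpha_i$. The rules do not inspect relation symbols, so $\psi$ is $(k,q)$-rewritable whenever $\psi^*$ is.

## 4 Main Results

The two parts of the proof are the following theorems.

**Theorem 4.1.** *Let $\varphi$ be a self-join-free QCQ with $\mathsf{free}(\varphi)\subseteq Z$ and $|Z|\le k$. If $\varphi$ is $(Z,k,q)$-invariant, then it is $(k,q)$-rewritable.*

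**Theorem 4.2.** *For every core $\psi$ there are $N\ge1$ and a pointed structure $\mathcal M$ such that every pointed structure $\mathcal C$ over the signature of $\psi^*$ satisfies*
$$\mathcal C\models\psi^*\iff(\mathcal C^N\times\mathcal M)^\flat\models\psi .$$

Together they give the following.

**Theorem 4.3.** *Let $\psi$ be a core and let $|Z|\le k$. If $\psi$ is $(Z,k,q)$-invariant, then $\mathsf{free}(\psi)\subseteq Z$ and $\psi$ is $(k,q)$-rewritable.*

*Proof.* By Lemma 2.3, the map $\mathcal C\mapsto(\mathcal C^N\times\mathcal M)^\flat$ preserves $\equiv^Z_{k,q}$. Theorem 4.2 therefore shows that $\psi^*$ is $(Z,k,q)$-invariant.

Let $z$ occur free in some position of some atom of $\psi^*$. On the universe $\{0,1\}$, interpret the symbol of that atom by the tuples having $0$ in that position, and make all other relations full. Then $\psi^*$ holds exactly when $z$ has value $0$. Changing the value of a variable outside $Z$ preserves $\equiv^Z_{k,q}$, so $z\in Z$.

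Theorem 4.1 now applies to $\psi^*$. Hence $\psi^*$, and with it $\psi$, is $(k,q)$-rewritable. ∎

*Proof of Theorem 1.1.* The implications (1)⇒(2)⇒(3) are clear. Suppose that $\chi$ witnesses (3), and put $Z=\mathsf{free}(\chi)$, so that $|Z|\le k$. By Theorem 2.2, $\psi$ is $(Z,k,q)$-invariant. Theorem 4.3 gives (1). ∎

The next two results are proved in Appendix B.

**Corollary 4.4.** *Given a QCQ $\varphi$, $k\in\mathbb N$ and $q\in\mathbb N\cup\{\infty\}$, it is NP-complete to decide whether $\varphi$ is equivalent to a first-order $(k,q)$-formula. The same holds for deciding whether $\mathsf{logwidth}(\varphi)\le k$. An equivalent QCQ of width $\mathsf{logwidth}(\varphi)$ can be computed in polynomial time with an NP oracle.*

Now let $\Phi$ be a Boolean combination of QCQs, with the constants true and false allowed. Write $\mathbf 1_\Phi$ for its indicator function on pointed structures. Expand the Boolean function as a multilinear polynomial. Each non-constant monomial is the indicator of a conjunction of QCQs. Collecting equivalent conjunctions, discarding zero terms and passing to cores gives
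$$\mathbf 1_\Phi=c_0+\sum_{i=1}^r c_i\,\mathbf 1_{\psi_i},\tag{4.1}$$
where $\psi_1,\dots,\psi_r$ are pairwise inequivalent cores and $c_1,\dots,c_r$ are non-zero integers.

**Theorem 4.5.** *For $k\in\mathbb N$ and $q\in\mathbb N\cup\{\infty\}$, the following are equivalent.*

1. *Every $\psi_i$ is $(k,q)$-rewritable, and $\left|\bigcup_i\mathsf{free}(\psi_i)\right|\le k$.*
2. *$\Phi$ is equivalent to a $(k,q)$-formula that is a Boolean combination of QCQs.*
3. *$\Phi$ is equivalent to a counting $(k,q)$-formula.*

*These conditions are decidable. In particular, $\mathsf{logwidth}(\Phi)$ is computable.*

## 5 Self-Join-Free QCQs

This section proves Theorem 4.1 by contraposition. Let $\varphi$ be self-join-free and not $(k,q)$-rewritable, with $\mathsf{free}(\varphi)\subseteq Z$ and $|Z|\le k$. By Lemma 3.2, we may take $\varphi$ to be a standardised conjunction of blocks and regions. As $\varphi$ has at most $k$ free variables, some conjunct is not $(k,q)$-rewritable.

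**Notation.** We fix the following for the section.

- The conjunct $\xi$ of $\varphi$ is not $(k,q)$-rewritable. In particular, it is not a nullary atom.
- We put $Z_0=\mathsf{free}(\xi)$ and $p=|Z_0|$.
- We put $\eta=\forall Z_0\,\xi$. This sentence is a block or a region, and each of its atoms contains a variable.
- Variables are called *existential* or *universal* according to their quantifier in $\eta$.
- The number of variables of $\eta$ is $n$, and $\ell>nk$ is an **odd** integer.

### 5.1 Unfolding the query

We give a *level* to each block, region, atom and variable in the inductive construction of $\eta$. The sentence $\eta$ has level $0$.

- In a region $\exists X(\beta_1\wedge\dots\wedge\beta_m)$ of level $i$, the variables of $X$ and the blocks $\beta_j$ have level $i$.
- In a block $\forall Y\zeta$ of level $i$, the variables of $Y$ have level $i$. The formula $\zeta$ has level $i$ if it is an atom, and level $i+1$ if it is a region.

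An *address* of an object $o$ of level $i$ is a word $a\in[\ell]^i$, and the pair $(o,a)$ is a *copy* of $o$. For a variable $v$ of level $i\le|a|$, write $v^a$ for the copy of $v$ whose address is the length-$i$ prefix of $a$. For a set $V$ of variables, put $V^a=\{v^a:v\in V\}$.

The *unfolding* of $\eta$ is a hypergraph. Its vertices are the copies of variables. Its hyperedges are the copies of atoms, and $(\alpha,a)$ is incident with the vertices in $\mathsf{free}(\alpha)^a$. Let $E$ be the set of hyperedges. Let $G$ be the graph in which two vertices are adjacent when they share a hyperedge.

For a copy $(\zeta,a)$ of a block or region, we define two sets.

- $E(\zeta,a)$ consists of the copies of atoms of $\zeta$ whose addresses have $a$ as a prefix.
- $I(\zeta,a)$ consists of the copies of variables bound in $\zeta$ whose addresses have $a$ as a prefix.

Every hyperedge at a vertex of $I(\zeta,a)$ belongs to $E(\zeta,a)$. Moreover, every vertex of $\mathsf{free}(\zeta)^a$ lies on some hyperedge of $E(\zeta,a)$.

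**Lemma 5.1.** *For every copy $(\theta,a)$ of a region, $I(\theta,a)$ is connected in $G$ and meets every hyperedge of $E(\theta,a)$. Hence it contains a neighbour of every vertex of $\mathsf{free}(\theta)^a$.*

*Proof.* We use induction on $\theta=\exists X(\beta_1\wedge\dots\wedge\beta_m)$. Put $X_i=X\cap\mathsf{free}(\beta_i)$, which is non-empty, and $J_i=X_i^a\cup I(\beta_i,a)$.

If $\beta_i=\forall Y\alpha$ for an atom $\alpha$, then $J_i$ is a non-empty set of vertices of the hyperedge $(\alpha,a)$. If $\beta_i=\forall Y\theta'$ for a region $\theta'$, then $J_i$ is the union of $(X_i\cup Y)^a$ and the sets $I(\theta',aj)$ for $j\in[\ell]$. By induction, each $I(\theta',aj)$ is connected, meets all hyperedges of $E(\theta',aj)$, and contains a neighbour of every vertex of $(X_i\cup Y)^a$.

In both cases $J_i$ is connected and meets every hyperedge of $E(\beta_i,a)$. The connectivity condition of Definition 3.1 then makes $I(\theta,a)=\bigcup_iJ_i$ connected. ∎

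**Lemma 5.2.** *The graph $G$ has no forest cover of width at most $k$ and depth at most $q+p$.*

*Proof.* Suppose that it has one. Call a copy $(\theta,a)$ of a region *good* if no vertex of $I(\theta,a)$ is an ancestor of a vertex of $\mathsf{free}(\theta)^a$.

***Claim 1.*** *For each copy $(\forall Y\theta,a)$ of a block with $\theta$ a region, some copy $(\theta,aj)$ is good.*

Suppose that $(\theta,aj)$ is not good, say $u\prec w$ with $u\in I(\theta,aj)$ and $w\in\mathsf{free}(\theta)^{aj}=\mathsf{free}(\theta)^a$. By Lemma 5.1, there is a path from $u$ to $w$ whose vertices, apart from $w$, lie in $I(\theta,aj)$. It starts outside the subtree rooted at $w$.

Let $u'$ be the vertex just before the path first enters that subtree. Then $u'$ lies outside the subtree and has a neighbour inside it. Hence $u'\prec w$ and $u'\in\mathsf{bag}(w)$.

So $I(\theta,aj)$ meets the union of the bags of the vertices in $\mathsf{free}(\theta)^a$. This union has at most $nk<\ell$ elements, and the sets $I(\theta,aj)$ are pairwise disjoint. The claim follows.

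Call a QCQ $\gamma$ on the variables of $\eta$, whose free variables have level at most $|a|$, *certified at $a$* if:

- $\gamma$ has width at most $k$;
- $\mathsf{free}(\gamma)^a$ lies in a bag; and
- there is a set $K$ of copies of variables bound in $\gamma$, of size equal to the rank of $\gamma$, such that $K\cup\mathsf{free}(\gamma)^a$ is a chain.

***Claim 2.*** *Let $(\zeta,a)$ be a copy of a block or a good copy of a region. Then $\zeta$ can be rewritten into a formula certified at $a$. In the case of a block, the leading universal quantifiers are left untouched.*

We use induction on $\zeta$.

*Blocks.* Let the block be $\forall Y\zeta'$. If $\zeta'$ is an atom, then $\gamma=\zeta'$ is certified at $a$ with $K=\emptyset$, by (B1). If $\zeta'$ is a region, choose a good copy $(\zeta',aj)$ by Claim 1, and rewrite $\zeta'$ into a formula $\gamma$ certified at $aj$ by some set $K$. As $\mathsf{free}(\gamma)^{aj}=\mathsf{free}(\gamma)^a$, it is also certified at $a$. In both cases $Y\subseteq\mathsf{free}(\gamma)$, so $\forall Y\gamma$ is certified at $a$ by $K\cup Y^a$.

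*Regions.* Let the region be $\theta=\exists X(\beta_1\wedge\dots\wedge\beta_m)$. First rewrite each $\beta_i$ into a formula certified at $a$. Then process the variables of $X$ one at a time, taking $x$ before $x'$ whenever $x'^a\prec x^a$. We maintain a formula $\exists X'(\gamma_1\wedge\dots\wedge\gamma_r)$, where $X'$ is the set of unprocessed variables and every $\gamma_i$ is certified at $a$.

To process $x$, use reordering, associativity, commutativity and pushdown to replace the conjuncts in which $x$ is free by the single conjunct
$$\gamma=\exists x\bigwedge_{i:\;x\in\mathsf{free}(\gamma_i)}\gamma_i .$$

Let $v\ne x$ be free in one of these conjuncts. Then $v^a$ and $x^a$ lie in a common bag, so they are comparable. We cannot have $x^a\prec v^a$: the processing order excludes this if $v\in X'$, and goodness excludes it if $v\in\mathsf{free}(\theta)$. Hence $v^a\prec x^a$, and (B2) gives $v^a\in\mathsf{bag}(x^a)$.

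Thus the displayed conjunction has at most $k$ free variables, and $\mathsf{free}(\gamma)^a\subseteq\mathsf{bag}(x^a)$. This gives the first two conditions for $\gamma$.

For the third, choose a conjunct $\gamma_i$ of largest rank in the displayed conjunction, with certifying set $K_i$. Put $K=K_i\cup\{x^a\}$. As $x$ is free in $\gamma_i$, the set $K$ is a chain, and its size is the rank of $\gamma$. Every vertex of $\mathsf{free}(\gamma)^a$ is an ancestor of $x^a$, so it is comparable with every vertex that is comparable with $x^a$. Hence $K\cup\mathsf{free}(\gamma)^a$ is a chain.

Two blocks that share a variable of $X$ end up in the same conjunct. By connectivity, a single conjunct remains at the end. This proves Claim 2.

Apply Claim 2 to $\eta$ with the empty address. If $\eta$ is a region, this copy is good because $\eta$ is a sentence. We obtain a formula $\forall Z_0\,\xi'$, with $\xi'\in[\xi]_{\mathbb A}$, whose width is at most $k$ and whose rank is the size of a chain. That rank is at most $q+p$. So $\xi'$ is a $(k,q)$-formula, contrary to the choice of $\xi$. ∎

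### 5.2 Defining the structures

All sums in the rest of this section are taken in $\mathbb F_2$.

For a vertex $w$, let $D_w$ be the space of functions $f\colon E\to\mathbb F_2$ that vanish outside the hyperedges at $w$ and satisfy $\sum_ef(e)=0$. All our structures have the universe
$$D=\{(w,f):w\in V(G),\ f\in D_w\}\cup\{*\}.$$
The element $d=(w,f)$ *lies over* $w$. For $F\subseteq E$, put $d(F)=\sum_{e\in F}f(e)$. The element $*$ lies over no vertex, and we put $*(F)=0$. An assignment $\sigma$ *places* a variable $v$ at $a$ if $\sigma(v)$ lies over $v^a$.

**Definition 5.3.** For $c\colon E\to\mathbb F_2$, the structure $\mathcal A_c$ is defined as follows. An atom $\alpha$ of $\eta$ holds under $\sigma$ if and only if there is an address $a$ of $\alpha$ such that $\sigma$ places all existential variables of $\alpha$ at $a$, and at least one of the following holds.

1. Some universal variable of $\alpha$ is not placed at $a$.
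2. The hyperedge $e=(\alpha,a)$ satisfies $c(e)+\sum_{v\in\mathsf{free}(\alpha)}\sigma(v)(\{e\})=0$.

The symbol of $\alpha$ is interpreted by exactly the tuples that arise from these assignments. This is well defined because $\eta$ is self-join-free.

### 5.3 The structures disagree on $\eta$

Fix $c$, and write $c(F)=\sum_{e\in F}c(e)$. Let $(\zeta,a)$ be a copy of a block or region. We say that $\zeta$ *holds at $a$* under $\sigma$ if:

- $\zeta$ holds in $\mathcal A_c$ under $\sigma$;
- $\sigma$ places the existential free variables of $\zeta$ at $a$; and
- if $\zeta$ is a region $\exists X(\cdots)$, witnesses can be chosen that place $X$ at $a$.

**Lemma 5.4.** *A block or region that holds under $\sigma$ holds at one of its addresses.*

*Proof.* We use induction. For a block $\forall Y\zeta$, give $Y$ arbitrary values. If $\zeta$ is an atom, take the address supplied by Definition 5.3. If $\zeta$ is a region, take the address supplied by induction and remove its last letter.

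For a region $\exists X(\beta_1\wedge\dots\wedge\beta_m)$, fix witnesses for $X$. Each $\beta_i$ holds at some address $a_i$. If $x\in X$ is free in $\beta_i$, then the witness for $x$ lies over $(x,a_i)$. By connectivity, all the $a_i$ are equal, and the region holds at this address. ∎

Define the *defect* of $(\zeta,a)$ under $\sigma$ by
$$\delta(\zeta,a)=c(F)+\sum_{v\in\mathsf{free}(\zeta)}\sigma(v)(F),\qquad\text{where }F=E(\zeta,a).$$

**Lemma 5.5.** *Suppose that $\sigma$ places the existential free variables of $\zeta$ at $a$. Then $\zeta$ holds at $a$ if and only if some universal free variable of $\zeta$ is not placed at $a$, or $\delta(\zeta,a)=0$.*

*Proof.* A block of positive level is a conjunct of a region, so it has a free existential variable of its own level. A block of level $0$ has only one address. Consequently:

(†) If $\zeta$ is a block, then $a$ is the only address of $\zeta$ at which $\sigma$ places its existential free variables.

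We now use induction on $\zeta$.

***Case 1: $\zeta=\forall Y\alpha$ for an atom $\alpha$.*** By (†), only the address $a$ matters in Definition 5.3. If a universal free variable is misplaced, then $\alpha$ holds for all values of $Y$.

Otherwise, values that misplace a variable of $Y$ still make $\alpha$ true, so only values that place $Y$ at $a$ matter. For $y\in Y$, the vertex $y^a$ lies on the single hyperedge $(\alpha,a)$, so $D_{y^a}=\{0\}$. Condition 2 of Definition 5.3 therefore reads $\delta(\zeta,a)=0$.

***Case 2: $\zeta=\exists X(\beta_1\wedge\dots\wedge\beta_m)$.*** The sets $F_i=E(\beta_i,a)$ partition $E(\zeta,a)$. For $x\in X$, all hyperedges at $x^a$ lie in $E(\zeta,a)$, and $F_i$ contains one of them exactly when $x$ is free in $\beta_i$. So, as $d$ ranges over the elements over $x^a$, the vector $(d(F_i))_{i\in[m]}$ ranges over all vectors of sum zero supported on $\{i:x\in\mathsf{free}(\beta_i)\}$.

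By connectivity, the sum of these subspaces over $x\in X$ is the space of all vectors of sum zero in $\mathbb F_2^m$. Thus, as the values of $X$ range over those placed at $a$, the vector $(\delta(\beta_i,a))_{i\in[m]}$ ranges over a full coset of that space.

Suppose that a universal free variable of $\zeta$ is misplaced, say one that is free in $\beta_j$. Choose values for $X$ that make every coordinate except possibly the $j$-th vanish. By induction, all the blocks hold.

If no free variable is misplaced, the vectors in the coset have coordinate sum $\delta(\zeta,a)$. By induction, $\zeta$ holds at $a$ exactly when the coset contains the zero vector, that is, when $\delta(\zeta,a)=0$.

***Case 3: $\zeta=\forall Y\theta$ for a region $\theta$.*** For any values of $Y$, Lemma 5.4 and (†) show that $\theta$ holds exactly when it holds at $aj$ for some $j\in[\ell]$. For $v\in\mathsf{free}(\theta)$ we have $v^{aj}=v^a$. By induction, $\theta$ therefore holds whenever one of its universal free variables is not placed at $a$. This settles the case in which a free variable of $\zeta$ is misplaced.

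In the remaining case, induction shows that $\zeta$ fails exactly when some values placing $Y$ at $a$ give
$$\bigl(\delta(\theta,a1),\dots,\delta(\theta,a\ell)\bigr)=(1,\dots,1).\tag{5.1}$$
The sets $E(\theta,aj)$ partition $E(\zeta,a)$. For $y\in Y$, every element $d$ over $y^a$ has $d(E(\zeta,a))=0$. So the coordinates on the left of (5.1) always sum to $\delta(\zeta,a)$.

Fix one $y\in Y$. The vertex $y^a$ lies on a hyperedge of each $E(\theta,aj)$. Varying the value of $y$ alone therefore produces every vector with this coordinate sum. As $\ell$ is odd, the right side of (5.1) has coordinate sum $1$. Hence $\zeta$ fails exactly when $\delta(\zeta,a)=1$. ∎

The sentence $\eta$ has one address and no free variables, so the two lemmas give the following.

**Corollary 5.6.** *$\mathcal A_c\models\eta$ if and only if $c(E)=0$.*

### 5.4 The structures are indistinguishable

By Lemma 5.2 and Theorem 2.1, the robber can evade $k$ cops on $G$ for $q+p$ rounds. Let $e^\circ$ be a hyperedge at her starting vertex. Write $1_e$ for the indicator function of a hyperedge $e$, and put
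$$\mathcal A=\mathcal A_0,\qquad\mathcal B=\mathcal A_{1_{e^\circ}}.$$
By Corollary 5.6, $\mathcal A\models\eta$ and $\mathcal B\not\models\eta$.

A *shift* is a family $t=(t_w)_{w\in V(G)}$ with $t_w\in D_w$. It defines a permutation $h_t$ of $D$ by $h_t(w,f)=(w,f+t_w)$ and $h_t(*)=*$. Put $\partial t=\sum_wt_w$. Since $h_t$ preserves the vertex over which an element lies, Definition 5.3 shows that $h_t$ is an isomorphism from $\mathcal A_c$ to $\mathcal A_{c+\partial t}$.

Call a position $(\sigma,\sigma')$ of the pebble game on $\mathcal A$ and $\mathcal B$ *$r$-safe* if there are a shift $t$, a hyperedge $e$, a set $S$ of at most $k$ vertices, and a vertex $w\notin S$ on $e$, such that:

- $\sigma'=h_t\circ\sigma$ and $\partial t=1_{e^\circ}+1_e$;
- every value of $\sigma$ is $*$ or lies over a vertex of $S$; and
- with the cops on $S$, the robber at $w$ can evade capture for $r$ more rounds.

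The empty position is $(q+p)$-safe, with $t=0$, $e=e^\circ$ and $S=\emptyset$.

**Lemma 5.7.** *In an $r$-safe position, $\sigma$ and $\sigma'$ satisfy the same atoms and equalities. If $r>0$, Duplicator can ensure that the next position is $(r-1)$-safe, where $\infty-1=\infty$.*

*Proof.* The structures $\mathcal A_0$ and $\mathcal A_{1_e}$ differ only on tuples that contain an element over every vertex of $e$. No value of $\sigma$ lies over $w$, so $\sigma$ satisfies the same atoms in both. The first assertion follows, because $h_t$ is an isomorphism from $\mathcal A_{1_e}$ to $\mathcal B$.

Now let Spoiler restrict the position. Let $S_0\subseteq S$ be the set of vertices over which the remaining values lie, so that $|S_0|<k$. For each vertex $u$, the cops may move to $S_0\cup\{u\}$. The robber's strategy answers with a path $w=w_0,\dots,w_s$ that avoids $S_0$ and ends outside $S_0\cup\{u\}$.

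Put $e_0=e$. For $i\in[s]$, choose a hyperedge $e_i$ incident with $w_{i-1}$ and $w_i$. Obtain $t^u$ from $t$ by adding $1_{e_i}+1_{e_{i+1}}$ to $t_{w_i}$, for each $i$ with $0\le i<s$. Both hyperedges are incident with $w_i$, so $t^u$ is a shift. It agrees with $t$ on $S_0$, and $\partial t^u=1_{e^\circ}+1_{e_s}$.

Duplicator plays the bijection that fixes $*$ and, for each $u$, acts as $h_{t^u}$ on the elements over $u$. If Spoiler picks an element over $u$, then $t^u$, $e_s$, $S_0\cup\{u\}$ and $w_s$ show that the new position is $(r-1)$-safe. If he picks $*$, the old witnesses still apply. ∎

*Proof of Theorem 4.1.* As $\mathcal B\not\models\forall Z_0\,\xi$, some assignment $\sigma'$ of $Z_0$ falsifies $\xi$ in $\mathcal B$. Starting from the empty position, let Spoiler spend $p\le k$ rounds producing $\sigma'$ on the side of $\mathcal B$, by choosing preimages under Duplicator's bijections. By Lemma 5.7, this gives a $q$-safe position $(\sigma,\sigma')$. Since $\mathcal A\models\forall Z_0\,\xi$, the assignment $\sigma$ satisfies $\xi$ in $\mathcal A$.

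Give all other variables the value $*$ on both sides. The resulting position on $Z$ is still $q$-safe, so $(\mathcal A,\sigma)\equiv^Z_{k,q}(\mathcal B,\sigma')$.

Finally, interpret the symbols of the other conjuncts of $\varphi$ as full relations on both sides. This is possible because $\varphi$ is self-join-free, and it does not affect the game. Now $\varphi$ holds on one side and fails on the other, so it is not $(Z,k,q)$-invariant. ∎

## 6 Proof of Theorem 4.2

Let $\psi$ be a core, which we may take to be standardised, with atom occurrences $\alpha_1,\dots,\alpha_m$. Let $\bar v_i$ be the tuple of variables of $\alpha_i$. Thus the $i$-th atom of $\psi^*$ is $R_i(\bar v_i)$.

Let $\Pi$ be the set of maps $\pi\colon[m]\to[m]$ such that $\alpha_i$ and $\alpha_{\pi(i)}$ have the same relation symbol for every $i$. For $\pi\in\Pi$, obtain $\psi^\pi$ from $\psi$ by replacing each $\alpha_i$ with $R_{\pi(i)}(\bar v_i)$. In particular, $\psi^{\mathrm{id}}=\psi^*$.

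**Lemma 6.1.** *If $\psi^*\models\psi^\pi$, then $\psi^\pi\models\psi^*$.*

*Proof.* Suppose first that some $j$ lies outside the image of $\pi$, so that $m\ge2$. Let $\psi'$ result from deleting $\alpha_j$, and let $\mathcal C$ be a pointed structure satisfying $\psi'$. On the same universe and with the same assignment, interpret $R_j$ as the full relation. For $i\ne j$, interpret $R_i$ as $\mathcal C$ interprets the symbol of $\alpha_i$.

The resulting pointed structure satisfies $\psi^*$, and hence $\psi^\pi$. Since $R_j$ does not occur in $\psi^\pi$, this says that $\mathcal C\models\psi$. So $\psi'$ is equivalent to $\psi$, which is impossible for a core.

Hence $\pi$ is a permutation. Entailment is preserved by renaming each $R_i$ to $R_{\pi(i)}$, and this renaming turns $\psi^\rho$ into $\psi^{\pi\circ\rho}$. If $s$ is the order of $\pi$, repeated renaming gives
$$\psi^*\models\psi^\pi\models\psi^{\pi^2}\models\dots\models\psi^{\pi^s}=\psi^* .$$
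∎

**Lemma 6.2.** *For each $\pi\in\Pi$, let $\mathcal C_\pi$ be a pointed structure over the signature of $\psi^*$ in which $\psi^\pi$ fails. Then $\psi$ fails in $\bigl(\prod_{\pi\in\Pi}\mathcal C_\pi\bigr)^\flat$.*

*Proof.* Put $\psi$ and all the $\psi^\pi$ into prenex form with the same prefix. Let $\mathcal P$ be the product. In the evaluation game for $\psi$ on $\mathcal P^\flat$, Universal plays coordinatewise. In coordinate $\pi$, he follows a winning strategy for $\psi^\pi$ on $\mathcal C_\pi$.

Suppose that a play ends in an assignment $\sigma$ that satisfies all atoms of $\psi$. By the definition of the merge, there is $\rho\in\Pi$ such that $\sigma(\bar v_i)\in R_{\rho(i)}^{\mathcal P}$ for every $i$. Then the $\rho$-coordinate of $\sigma$ satisfies all atoms of $\psi^\rho$ in $\mathcal C_\rho$. This contradicts the choice of strategy in that coordinate, so Universal wins. ∎

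*Proof of Theorem 4.2.* Let $\Pi_0=\{\pi\in\Pi:\psi^*\models\psi^\pi\}$, which contains the identity. For each $\pi\in\Pi\setminus\Pi_0$, choose a pointed structure $\mathcal M_\pi$ that satisfies $\psi^*$ but not $\psi^\pi$. Put
$$N=|\Pi_0|,\qquad\mathcal M=\prod_{\pi\in\Pi\setminus\Pi_0}\mathcal M_\pi .$$

If $\mathcal C\models\psi^*$, then $\mathcal C^N\times\mathcal M\models\psi^*$. Merging only enlarges the relation used by each atom, so the merge satisfies $\psi$.

If $\mathcal C\not\models\psi^*$, then Lemma 6.1 gives $\mathcal C\not\models\psi^\pi$ for all $\pi\in\Pi_0$. Apply Lemma 6.2 with $\mathcal C_\pi=\mathcal C$ for $\pi\in\Pi_0$, and $\mathcal C_\pi=\mathcal M_\pi$ otherwise. It shows that $\psi$ fails in $(\mathcal C^N\times\mathcal M)^\flat$. ∎

## 7 Conclusions

For equality-free QCQs, deleting redundant atoms and rewriting achieves every pair of bounds on width and quantifier rank that infinitary counting logic can achieve on finite structures. Boolean combinations of such QCQs reduce to the cores that survive in their inclusion–exclusion expansion.

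The restriction on equality is needed for the statement about counting. The sentence $\forall x\forall y\,(x=y)$ has logical width $2$, yet it is equivalent to $\neg\exists^{\ge2}x\,(x=x)$, which has width $1$.

We leave two questions open. The first is the exact complexity of logical width for Boolean combinations of QCQs, since the expansion (4.1) may have exponentially many terms. The second is how much disjunction can be allowed below universal quantifiers before logical width becomes noncomputable.

## A Omitted Details from Section 3

*Proof of Lemma 3.2.* We use induction on the formula, renaming bound variables after each step to keep it standardised. An atom is a block, and the case of a conjunction is immediate. Now let $\gamma$ be a conjunction of blocks and regions.

For $\forall y\,\gamma$, use splitdown to distribute $\forall y$ over the conjuncts, and remove it where it is vacuous. If $y$ is free in a block or region $\zeta$, then $\forall y\,\zeta$ is a block.

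For $\exists x\,\gamma$, remove the quantifier if it is vacuous. Otherwise, push it down onto the conjunction of those conjuncts in which $x$ is free. Next, apply pushdown in reverse to bring the leading existential quantifiers of the regions among them up to $\exists x$. Standardisation ensures that the side condition holds. We obtain a formula $\exists X(\beta_1\wedge\dots\wedge\beta_m)$.

In the bipartite graph of this formula, each of the former regions contributes a connected part. The variable $x$ is adjacent to a block in each such part, and also to every remaining block. So the graph is connected, and the formula is a region. ∎

## B Omitted Details from Section 4

*Proof of Corollary 4.4.* Bova and Mogavero [BM17] proved that entailment between QCQ sentences is in NP and coincides with entailment on finite structures. This extends to formulae whose free variables lie among $\bar z$. Indeed, for a new symbol $P$,
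$$\varphi\models\varphi'\iff\exists\bar z\,(P(\bar z)\wedge\varphi)\models\exists\bar z\,(P(\bar z)\wedge\varphi').$$
For the direction from right to left, interpret $P$ by a single tuple.

Suppose that $\varphi$ is equivalent to a first-order $(k,q)$-formula. By Theorem 1.1, an equivalent QCQ with these bounds is obtained from $\varphi$ by deletions and rewriting. Removing its vacuous quantifiers increases neither width nor rank, and leaves a formula of size polynomial in that of $\varphi$. An NP algorithm can therefore guess this formula together with certificates for the two entailments.

NP-hardness already holds for $q=\infty$ and self-join-free CQs, by reduction from treewidth [CMT26].

Finally, an NP oracle lets us find the least feasible $k$ for $q=\infty$, and then a witnessing QCQ by prefix search. ∎

*Proof of Theorem 4.5.* By (4.1), the truth value of $\Phi$ is a Boolean function of the truth values of $\psi_1,\dots,\psi_r$. Substituting their rewritings into this function proves (1)⇒(2). The implication (2)⇒(3) is trivial.

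For (3)⇒(1), we use products to isolate the terms of a linear combination, as is done for counting problems in [CM16, GGR23]. Let $\chi$ witness (3), and put $Z=\mathsf{free}(\chi)$. Suppose that $\mathcal A\equiv^Z_{k,q}\mathcal B$. By Lemma 2.3 and Theorem 2.2, $\Phi$ has the same truth value in $\mathcal A\times\mathcal C$ and in $\mathcal B\times\mathcal C$, for every pointed structure $\mathcal C$. Indicators of QCQs are multiplicative on products, so (4.1) gives
$$\sum_{i=1}^r c_i\bigl(\mathbf 1_{\psi_i}(\mathcal A)-\mathbf 1_{\psi_i}(\mathcal B)\bigr)\,\mathbf 1_{\psi_i}(\mathcal C)=0\qquad\text{for all }\mathcal C .$$

The isomorphism types of pointed structures form a monoid under products. The functions $\mathbf 1_{\psi_i}$ are distinct monoid homomorphisms from it to $(\mathbb Q,\cdot)$. By Dedekind's lemma on the independence of characters, they are linearly independent. Since $c_i\ne0$, we conclude that $\mathbf 1_{\psi_i}(\mathcal A)=\mathbf 1_{\psi_i}(\mathcal B)$ for every $i$.

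So every $\psi_i$ is $(Z,k,q)$-invariant. By Theorem 4.3, each is $(k,q)$-rewritable and has its free variables in $Z$. As $|Z|\le k$, this proves (1).

Equivalence of QCQs is decidable, so the expansion (4.1) is computable. Condition (1) is then decidable by Theorem 1.1 and Corollary 4.4. The least $k$ that satisfies it with $q=\infty$ is $\mathsf{logwidth}(\Phi)$. ∎
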